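# How Many Copies of a Simulator Does It Take to Verify a Markov Decision Process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms for the verification of Markov decision processes (MDPs) assume that they can recognize the current state. We remove this assumption. Our learner sees only whether a state is a target and how many actions it offers, but it may keep several copies of the simulator and duplicate one into another. The quantity sought is still the maximal reachability probability over all strategies.

For MDPs with at most $n\ge4$ states and a known lower bound $q$ on the transition probabilities, we show that exactly $\lfloor n/2\rfloor$ simultaneous copies are necessary and sufficient for probably approximately correct bounds. With fewer copies, no amount of sampling helps. With one further copy, we obtain precision $\varepsilon$ and confidence $1-\delta$ in $q^{-O(n)}\varepsilon^{-2}\log(1/\delta)$ simulation steps. This is optimal up to the constant in the exponent, even among learners with arbitrarily many copies.

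## 1 Introduction

Markov decision processes describe systems in which random events alternate with the choices of a scheduler or an environment. Their basic verification problem is *reachability*: find the largest probability with which some resolution of the choices leads to a target state.

**Limited Information.** Brázdil et al. [BCC+25] approximate this probability when the MDP is available only as a simulator. Their algorithm receives bounds on the size of the system and on its smallest transition probability, and returns a probably approximately correct (PAC) interval. They offer it as a possibility result, meant to probe how little one needs to know about a system. One assumption is kept throughout: the algorithm sees the exact current state. It relies on this both to index its tables and to detect end components from repeated visits.

**Hidden States.** This assumption can fail for mundane reasons. The simulator may be a process whose memory contains clocks, logs and addresses, so that no memory image occurs twice even though only a few states behave differently. The scheduler, however, belongs to the system and is not restricted by what the verifier sees. We therefore still want the maximum over *all* strategies.

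Runs alone do not determine this maximum. Suppose that one wins by naming the outcome of a fair coin. The value is $1$ if the coin is tossed before the choice, and $1/2$ if it is tossed afterwards. An observer who cannot see the coin gets the same runs in both cases. Yet a process can be forked, and replaying the choice from a saved copy separates the two systems.

This raises our question: *how many copies of the simulator must exist at the same time?* With visible states, one resettable simulator is enough. With hidden states, the answer is $\lfloor n/2\rfloor$.

**Algorithm Outline.** Our algorithm refines a partition of the unseen state space and maintains a randomized procedure that identifies the block of a given state. A block is split when its states enter earlier blocks with different probabilities. Done naively, every split requires another copy and multiplies the cost by a power of $q^{-n}/\varepsilon$. Three ideas avoid this.

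First, a split that creates only one new block can be described by a linear expression, which can be estimated without a further copy. Second, distinctions that are expensive to make are measured only coarsely. Third, a perturbation bound for nested partitions shows that these coarse measurements suffice, even without discounting and in the presence of end components.

### 1.1 Related Work

The model-based successors of [BCC+25], such as [AKW19, MWW24, KMWW26], improve its statistics but also work with identified states.

**Testing with Copies.** Copying is a classical ingredient of process testing [Abr87]. The closest earlier work is that of Larsen and Skou [LS91], who characterize probabilistic bisimilarity by tests with unrestricted copying; see also [BMOW05]. The tests in Section 3.2 are essentially theirs, graded by the number of copies alive at one time. The grading resembles the approximants of observational equivalence studied by Kanellakis and Smolka [KS90], whose partition refinement also underlies our algorithm. Other equivalences based on restricted replication appear in [DLZ13]. It is known that trace equivalence does not preserve optimal values [CPP09]. We know of no earlier determination of the number of copies in terms of the number of states.

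**Statistical Methods.** Sparse sampling [KMN02] and multilevel estimators for nested expectations [SW23] never compare states, so they apply here after truncation to a horizon $H$. However, they store a state for each level of recursion and take exponentially many steps in $H$. Since $H$ must be $q^{-\Omega(n)}$, this means exponentially many copies and doubly exponentially many steps. Work on latent states learns the distribution of observation sequences [MKKZ23] or relies on a given class of value functions or decoders [MFR24, AFJ+24].

We borrow the removal of bias by random truncation from McLeish [McL11] and Rhee and Glynn [RG15]; Syed and Wang [SW23] use it recursively. Our perturbation bound is a counterpart, for several scales at once, of the robustness bounds in [Sol03, Cha12].

### 1.2 Contributions and Structure

After fixing the model in Section 2, we prove the following.

- In Section 3, we show that PAC verification of $n$-state MDPs with hidden states is possible exactly when $\lfloor n/2\rfloor$ copies are available (Theorem 3.6). Linearly many copies are needed even to tell value $1$ from a value near $0$ (Example 3.4).
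- In Section 4, we give an algorithm with $\lfloor n/2\rfloor+1$ copies and $q^{-O(n)}\varepsilon^{-2}\log(1/\delta)$ steps (Theorem 4.8). A lower bound of the same form holds for any number of copies (Theorem 4.9).

Section 5 concludes. Appendix A contains the two general lemmas used by the algorithm.

## 2 Preliminaries

### 2.1 Markov Systems and Reachability

An *MDP* $\mathcal M=(S,Av,\Delta,\hat s,T)$ has a finite state set $S$, an initial state $\hat s$ and a target set $T\subseteq S$. Each state $s$ has a non-empty set of actions $Av(s)=\{1,\dots,|Av(s)|\}$, and each $a\in Av(s)$ has a successor distribution $\Delta(s,a)$. Actions are numbered locally, so their names do not reveal the state.

We identify a state with its Dirac distribution. For a signed measure $\mu$ and $f:S\to\mathbb R$, let $\mu\langle f\rangle=\sum_s\mu(s)f(s)$. Put $(\Delta_af)(s)=\Delta(s,a)\langle f\rangle$ if $a\in Av(s)$, and $(\Delta_af)(s)=0$ otherwise.

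The *value* $\mathcal V(s)$ is the maximal probability of reaching $T$ from $s$. We use three standard facts [BK08, Section 10.6]. One memoryless deterministic strategy is optimal in all states. Outside $T$ we have $\mathcal V=\max_a\Delta_a\mathcal V$. Finally, $\mathcal V$ is the limit of
$$v_0=1_T,\qquad v_{i+1}=1_T+\max_a\,1_{S\setminus T}\cdot\Delta_av_i. \tag{1}$$

The *observation* of $s$ is the pair $(1_T(s),|Av(s)|)$. States with equal observations form the blocks of the *observation partition*. For a partition $P$, let $\operatorname{osc}_P(f)$ be the largest difference $f(s)-f(t)$ with $s,t$ in a common block. We call $f$ *$P$-measurable* if $\operatorname{osc}_P(f)=0$.

**Lemma 2.1.** *Let $P$ refine the observation partition. If every $\Delta_a$ preserves $P$-measurability, then $\mathcal V$ is $P$-measurable.*

*Proof.* All iterates in (1) are $P$-measurable. ∎

### 2.2 Learning with Hidden States

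Throughout, $n\ge2$, and $q\in(0,\frac12]$, $\varepsilon\in(0,1)$, $\delta\in(0,\frac12)$ are rational. An *$(n,q)$-MDP* has at most $n$ states and satisfies $\Delta(s,a)(s')/|Av(s)|\ge q$ whenever $\Delta(s,a)(s')>0$. This is the meaning of $q$ in [BCC+25], and it implies $|Av(s)|\le1/q$. Unreachable states affect neither the learner nor $\mathcal V(\hat s)$, so we assume that an $(n,q)$-MDP has none.

**Definition 2.2.** A *learner with $r$ registers* is a randomized algorithm with access to $r$ registers. Each holds a state, initially $\hat s$. The learner interacts with them only through four operations:

- *reset* a register to $\hat s$;
- *copy* the content of one register into another;
- *look* at a register, which returns the observation of its content;
- *step* a register with an available action $a$, which replaces its content $s$ by a fresh sample from $\Delta(s,a)$.

The learner is *PAC* for $(n,q,\varepsilon,\delta)$ if, on every $(n,q)$-MDP, with probability at least $1-\delta$ it halts and returns $l\le\mathcal V(\hat s)\le u$ with $u-l<\varepsilon$.

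Each register is one copy of the simulator. We count registers and steps, and do not restrict ordinary memory or computation.

**Remark 2.3.** A system and its quotient under an observation-preserving probabilistic bisimulation have the same value and look the same to every learner. Our algorithms therefore apply to any system, even an infinite one, whose quotient is an $(n,q)$-MDP.

## 3 Hidden States – The Number of Registers

### 3.1 Too Few Registers

In the coin example, one state behaves like the average of two others. We stack this situation, so that each average can be exposed only by someone who can already expose the previous one.

**Definition 3.1.** Let $\mathcal M$ and $\mathcal M'$ differ only in their transition functions $\Delta$ and $\Delta'$. A *ladder of height $r$* consists of triples of states $(x_i,y_i,z_i)$, $1\le i\le r$, with equal observations within each triple. Writing $\nu_i=\frac12(x_i+y_i)-z_i$, we require for all available actions $a$:

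- (a) $\Delta(x_i,a)+\Delta(y_i,a)=2\Delta(z_i,a)$ for all $i$;
- (b) $\Delta(x_i,a)-\Delta(z_i,a)$ is a real multiple of $\nu_{i-1}$ for all $i\ge2$;
- (c) $\Delta'(s,a)-\Delta(s,a)$ is a real multiple of $\nu_r$ for all states $s$.

**Lemma 3.2.** *If $\mathcal M$ and $\mathcal M'$ have a ladder of height $r$, then every learner with $r$ registers has the same output distribution on both.*

*Proof.* For $0\le j\le r$, let $G_j$ be the space of functions that are constant on $\{x_i,y_i,z_i\}$ for each $i>j$ and, if $j\ge1$, satisfy $\nu_j\langle f\rangle=0$. Then $G_0\subseteq\dots\subseteq G_r$, and $G_0$ contains all functions of the observation.

If $f\in G_i$, $g\in G_j$ and $i<j$, then $fg\in G_j$ **[Fact I]**, since $f$ is constant on each triple from the $j$-th onwards.

If $f\in G_j$ and $j\ge1$, then $\Delta'_af=\Delta_af\in G_j$ **[Fact II]**. Indeed, $\nu_i\langle f\rangle=0$ for all $i\ge j$. Thus (c) gives the equality, (a) gives $\nu_j\langle\Delta_af\rangle=0$, and (a) and (b) give constancy on the later triples.

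Fix a finite sequence of operations together with answers to its looks. Let $\Phi(s_1,\dots,s_r)$ be the probability of these answers when the registers initially hold $s_1,\dots,s_r$. We claim that $\Phi$ is the same in both MDPs and is a linear combination of products
$$f_1(s_1)\cdots f_r(s_r),\qquad f_i\in G_{\pi(i)},$$
where each product has its own permutation $\pi$ of $\{1,\dots,r\}$.

This holds for the empty sequence. Putting one more operation in front acts on each product as follows.

- A look at register $i$ multiplies $f_i$ by an element of $G_0$. Fact I applies.
- A step replaces $f_i$ by $\Delta_af_i$ or $\Delta'_af_i$. Fact II applies.
- A reset replaces $f_i$ by the constant $f_i(\hat s)$.
- A copy from register $i$ to register $j$ replaces $(f_i,f_j)$ by $(f_if_j,1)$. Since $\pi(i)\ne\pi(j)$, Fact I applies if we give register $i$ the larger of the two indices and register $j$ the smaller.

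This proves the claim. Hence, for any fixed outcome of the learner's own coins, every finite interaction is equally likely in both MDPs. ∎

The next construction spends only two states on each triple, because all triples share the state $z$.

**Lemma 3.3.** *For every $r\ge1$ there are two $(2r+2,\frac1{32r})$-MDPs whose values differ by at least $4^{-(r+1)}$ and on which every learner with $r$ registers has the same output distribution.*

*Proof.* Take an absorbing target $s_+$, an absorbing sink $s_-$, and states $z,x_1,y_1,\dots,x_r,y_r$. Each of the latter has the $2r$ actions $(i,\pm)$, $1\le i\le r$. The initial state is $x_1$. Put $z_i=z$, $\nu_0=\frac12(s_+-s_-)$, $m_i=4^{-i}/2$, and
$$\mu_1=\tfrac12z+\tfrac14s_++\tfrac14s_-,$$
$$\mu_i=\tfrac12z+\tfrac18(x_{i-1}+y_{i-1})+\left(\tfrac18-\tfrac{m_{i-1}}4\right)s_++\left(\tfrac18+\tfrac{m_{i-1}}4\right)s_-\qquad(i\ge2).$$
In $\mathcal M$, action $(i,\pm)$ has distribution $\mu_i$, with the exceptions
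$$\Delta(x_i,(i,\pm))=\mu_i\pm\tfrac14\nu_{i-1},\qquad\Delta(y_i,(i,\pm))=\mu_i\mp\tfrac14\nu_{i-1}.$$
We obtain $\mathcal M'$ by redirecting every transition into $z$ evenly to $x_r$ and $y_r$. That is, $\Delta'(s,a)=\Delta(s,a)+\Delta(s,a)(z)\,\nu_r$.

This is a ladder, so Lemma 3.2 applies. All positive probabilities are at least $1/16$. The state $y_r$ is unreachable in $\mathcal M$ and $z$ is unreachable in $\mathcal M'$, which leaves at most $2r+2$ states in each.

Every action enters $\{s_+,s_-\}$ with probability at least $1/4$. With the values of these two states fixed, both Bellman operators are therefore monotone contractions. The fixed point in $\mathcal M$ is
$$\mathcal V(z)=\tfrac12,\qquad\mathcal V(x_i)=\mathcal V(y_i)=\tfrac12+m_i,$$
because this function satisfies $\mu_i\langle\mathcal V\rangle=\frac12$ and $\nu_i\langle\mathcal V\rangle=m_i$, and $m_i=m_{i-1}/4$. Since $\nu_r\langle\mathcal V\rangle>0$, we have $\Delta'_a\mathcal V\ge\Delta_a\mathcal V$, and thus $\mathcal V'\ge\mathcal V$. Playing $(1,+)$ first gives $\mathcal V'(x_1)\ge\mathcal V(x_1)+m_r/2$. ∎

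With twice as many states, the gap becomes nearly maximal and $q$ becomes a constant.

**Example 3.4.** Take states $\hat s,c_0,\dots,c_r$, an absorbing sink $z_0$, and distinct states $x_i,y_i,z_i$ for $1\le i\le r$. The target $c_r$ is absorbing. For $i<r$, state $c_i$ moves to $c_{i+1}$ with probability $1/8$ and to $\hat s$ otherwise. With $\nu_0=c_0-z_0$, the two actions $\pm$ of the ladder states are
$$\Delta(z_i,\pm)=z_{i-1}+\tfrac12\nu_{i-1},$$
$$\Delta(x_i,\pm)=\Delta(z_i,\pm)\pm\tfrac12\nu_{i-1},\qquad\Delta(y_i,\pm)=\Delta(z_i,\pm)\mp\tfrac12\nu_{i-1}.$$
The initial state $\hat s$ moves to $z_r$ in $\mathcal M$ and to $\frac12(x_r+y_r)$ in $\mathcal M'$.

In $\mathcal M'$, playing $+$ in $x_i$ and $-$ in $y_i$ avoids the sink, so the value is $1$. In $\mathcal M$, each excursion from $\hat s$ ends in the sink with probability at least $2^{-r}$ and in the target with probability at most $8^{-r}$. The value is thus at most $4^{-r}$. By Lemma 3.2, $r$ registers cannot distinguish these two $(4r+3,\frac18)$-MDPs.

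### 3.2 Enough Registers

We define *tests*, which are expressions denoting a function on the states of any MDP. The tests of level $0$ are the constant $1$ and the indicators of single observations. For $j\ge1$, the tests of level $j$ form the least set that

- contains the tests of level $j-1$, and
- contains, along with $t$, all $\Delta_at$ and all products $t'\cdot t$ with $t'$ of level $j-1$.

A test of level $j\ge1$ is the success probability of a finite experiment on $j$ registers. For $\Delta_at$, fail if $a$ is unavailable, and otherwise step and continue with $t$. For $t'\cdot t$, first run $t'$ on a copy using the other $j-1$ registers, and then run $t$ on the original. If $j=1$, a look suffices for $t'$.

**Lemma 3.5.** *Let $r\ge2$. Suppose that two $(n,q)$-MDPs have different values, but all tests of level $r$ agree on their initial states. Then $n\ge2r+2$.*

*Proof.* We work in the disjoint union of the two MDPs, with initial states $\hat s$ and $\hat s'$. Let $F_j$ be the linear span of the tests of level $j$. Let $R_j$ be the partition into classes of states that $F_j$ does not separate.

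The algebra generated by $F_{j-1}$ consists of all $R_{j-1}$-measurable functions. Hence, for $j\ge1$, the space $F_j$ contains these functions, is closed under multiplication by them, and is closed under every $\Delta_a$.

Since $\hat s$ and $\hat s'$ share a block of $R_r$, the value $\mathcal V$ is not $R_j$-measurable for any $j\le r$ **[Fact I]**. By Lemma 2.1, for $1\le j\le r$ the space $F_j$ equals neither the space of $R_{j-1}$-measurable functions nor that of $R_j$-measurable functions. It lies between the two, so
$$|R_{j-1}|<\dim F_j<|R_j|. \tag{2}$$

Next we show that $\dim F_1\ge4$. As the values differ, $T$ is non-empty. Some state has value $0$, since otherwise the uniform strategy would reach $T$ almost surely from everywhere. Let $F'$ consist of the functions in $F_1$ that vanish on $T$ and on all states of value $0$. The functions $1$ and $1_T$ are independent modulo $F'$, so $\dim F_1\ge\dim F'+2$.

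Suppose that $\dim F'\le1$. Then $F'$ is closed under maxima of non-negative elements. If $v_i-1_T\in F'$, every function under the maximum in (1) is a non-negative element of $F'$. By induction, all $v_i$ lie in $F_1$, and so does $\mathcal V$. This contradicts Fact I.

Thus $|R_1|\ge5$, and (2) gives $|R_{r-1}|\ge2r+1$.

Let $Y$ be a block of $R_{r-1}$. Some action sequence $a_1\dots a_m$ reaches $Y$ with positive probability from one of the initial states. Write $D=\Delta_{a_1}\cdots\Delta_{a_m}$. Since $D1_Y\in F_r$, this function has the same value $p>0$ at $\hat s$ and $\hat s'$. So $Y$ meets both MDPs, and $n\ge2r+1$.

If $n=2r+1$, every such block is a pair $Y=\{s,s'\}$ with one state from each MDP. For any block $Z$ of $R_{r-1}$, the function $D(1_Y\cdot\Delta_a1_Z)\in F_r$ takes the values $p\,\Delta_a1_Z(s)$ and $p\,\Delta_a1_Z(s')$ at the two initial states. These agree, so every $\Delta_a1_Z$ is $R_{r-1}$-measurable. Lemma 2.1 now contradicts Fact I. ∎

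**Theorem 3.6.** *Let $n\ge4$. PAC learners with $r$ registers exist for all $q$, $\varepsilon$ and $\delta$ if and only if $r\ge\lfloor n/2\rfloor$.*

*Proof.* If $1\le r<\lfloor n/2\rfloor$, then $2r+2\le n$. Take $q=1/(32r)$ and $\varepsilon=4^{-(r+1)}$. No output is correct for both MDPs of Lemma 3.3, so the learner errs on one of them with probability at least $1/2$.

Now let $r=\lfloor n/2\rfloor\ge2$. By Lemma 3.5, tests of level $r$ separate any two $(n,q)$-MDPs with different values. Fixing states, actions, targets and supports divides the $(n,q)$-MDPs into finitely many compact polytopes. On each of them, tests are polynomials. The value is continuous there too, being a maximum over finitely many strategies of solutions of non-singular linear systems.

The pairs of MDPs whose values differ by at least $\varepsilon/4$ thus form a compact set. Hence there are finitely many tests and a rational $\gamma>0$ such that every such pair differs by more than $2\gamma$ on one of the tests.

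The learner estimates each of these tests at $\hat s$ within $\gamma$, with total error probability at most $\delta$. It chooses any $(n,q)$-MDP that matches all estimates within $\gamma$, and computes its value $v$. If the estimates are accurate, the true MDP is a possible choice and every choice has $|v-\mathcal V(\hat s)|<\varepsilon/4$. The learner returns $v\pm\varepsilon/4$. The tests and $\gamma$ can be found by enumeration, since the required property is a sentence in the decidable first-order theory of the reals. ∎

## 4 Hidden States – The Number of Steps

The compactness argument gives no useful bound on the number of steps. We now show that one more register is enough to approach the best possible bound.

### 4.1 Classifiers and Estimators

We use procedures that start with an unknown state $s$ in one register, which counts towards the registers they use. The *cost* of a procedure is its expected number of steps, maximized over $s$.

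A *classifier* for a partition returns the name of the block of $s$ with probability at least $15/16$, and leaves $s$ in its register. An *estimator* for $f:S\to\mathbb R$ returns a random number $Z$ with $\mathbb E[Z]=f(s)$, and may overwrite $s$. Its *second moment* is $\max_s\mathbb E[Z^2]$.

A classifier yields estimators for measurable functions without any further register (Lemma A.1). In the other direction, we must average many runs on copies of $s$, which takes one more register.

### 4.2 The Refinement Algorithm

The algorithm builds successively finer partitions $P_0,P_1,\dots$ with weights $1=w_0\ge w_1\ge\cdots$. It knows the names of the blocks and how they are nested, but not their elements. We abbreviate $\operatorname{osc}_{P_j}$ to $\operatorname{osc}_j$.

The *features of level $l$* are the functions
$$F_{l,a,U}=w_l\,\Delta_a1_U,\qquad a\le1/q,\quad U\text{ a union of blocks of }P_l.$$
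In round $j$, the algorithm measures a *proxy* $f_{l,a,U}$ for every feature of level $l\le j$. Rounds are either *exact* or *linear*. Each proxy equals its feature, except at level $j$ of a linear round $j$, where it is given by (3) below.

We use the constants
$$K=48/q,\qquad\eta=\tfrac14\varepsilon K^{-5n},\qquad\beta=\tfrac143^{-n}\eta,\qquad N=\lceil nq^{-n}\ln(100n^2)\rceil.$$
Note that $\beta\le\eta/36$.

To *sample a state*, we reset a register and play uniformly random actions for a number of steps drawn uniformly from $\{0,\dots,n-1\}$. A *survey* examines $\hat s$ and $N$ sampled states, one after another. For each, it keeps a *record* of measurements and then discards the state.

**Algorithm 1.**

1. Make a survey that records only observations. If just one observation occurs, return $1_T(\hat s)$. Otherwise let $P_0$ be the observation partition, set $w_0=1$, and declare round $0$ exact.
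2. For $j=0,1,\dots$:
   - **(a)** Make a survey. Each record $x$ contains the name of its $P_j$-block and an estimate $\hat f(x)$ of every proxy $f$.
   - **(b)** Let $\rho_j$ be the largest difference $\hat f(x)-\hat f(y)$ over all proxies $f$ and all records $x,y$ with equal names. Set $w_{j+1}=\min\{w_j,\max\{\rho_j,\eta\}\}$. If $\rho_j\le\eta$, set $J=j$ and go to Step 3.
   - **(c)** Let the proxy $f$ and the block $X$ attain $\rho_j$. Sort the numbers $\hat f(x)$ of the records in $X$. Choose $1\le k<n$ such that the $k$ longest gaps between consecutive numbers each have length at least $3^{-k}\rho_j$. Use their midpoints as thresholds, and obtain $P_{j+1}$ by splitting $X$ according to the position of $f(s)$ among them.
   - **(d)** Declare round $j+1$ linear if $k=1$ and round $j$ is exact. Otherwise declare it exact.
3. Build an MDP $\widehat{\mathcal M}$ whose states are the blocks of $P_J$, with their observations. For each block $Y$ pick a record $x_Y$ in it. For each available action $a$, choose a distribution $\widehat\Delta(Y,a)$ whose positive entries are at least $q$ and which satisfies
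$$\bigl|w_l\,\widehat\Delta(Y,a)(U)-\hat f_{l,a,U}(x_Y)\bigr|\le4\eta\quad\text{for all }l\le J\text{ and all }U.$$
Return the value in $\widehat{\mathcal M}$ of the block recorded for $\hat s$.

The algorithm gives up and returns $0$ if an instruction cannot be carried out, if a partition gets more than $n$ names, or if a survey exceeds the step budget fixed in Lemma 4.6. All weights are at least $\eta$, and $w_{J+1}=\eta$.

**Proxies in Linear Rounds.** Let round $j$ be linear. Then round $j-1$ was exact, and it used a feature $f$ to split a block $X$ into a lower part $X^-$ and an upper part $X^+$. For each block $Y$ of $P_j$, pick a record $x_Y$ of round $j-1$ that lies in $Y$. Let $\varphi$ be the $P_{j-1}$-measurable function that equals $\hat f(x_{X^-})$ on $X$ and $\hat f(x_Y)$ on every other block $Y$. Put
$$\gamma=\hat f(x_{X^+})-\hat f(x_{X^-})\ge\rho_{j-1}/3\ge w_j/3.$$
We use $(f-\varphi)/\gamma$ in place of $1_{X^+}$. For a union $U$ of $P_j$-blocks, write $1_U=u+\chi1_{X^+}$, where $u$ is a $P_{j-1}$-measurable indicator and $\chi\in\{-1,0,1\}$. Define
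$$f_{j,a,U}=w_j\,\Delta_a\bigl(u+\chi(f-\varphi)/\gamma\bigr). \tag{3}$$

### 4.3 Proof of Correctness

Call a survey *accurate* if it stays within its budget, examines every state at least once, records all names correctly, and estimates all proxies within $\beta$.

**Assumption 4.1.** All surveys are accurate.

We first show that accurate surveys provide the procedures needed for the next one. We then bound the probability that the assumption fails.

**Lemma 4.2.** *Suppose the surveys up to round $j$ are accurate and $\rho_j>\eta$. Then Step 2(c) can be carried out, and $|P_{j+1}|=|P_j|+k$. For $s\in X$, the number $f(s)$ has distance at least $3^{-k}w_{j+1}/4$ from every threshold, and lies on the same side as the records of $s$.*

*Proof.* The sorted numbers lie in a union of at most $n$ intervals of length $2\beta$. At most $n-1$ gaps are not contained in this union, and the others have total length at most $2n\beta\le\rho_j/2$. So the $n-1$ longest gaps have total length at least $\rho_j/2$. Since $\sum_{k=1}^{n-1}3^{-k}<1/2$, a suitable $k$ exists.

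Every $s\in X$ has a record, and its estimate has distance at least $3^{-k}\rho_j/2$ from each threshold. As $\beta\le3^{-k}\rho_j/4$ and $w_{j+1}\le\rho_j$, the claims about $f(s)$ follow. Each of the $k+1$ parts contains a record and is therefore non-empty. ∎

**Lemma 4.3.** *Suppose the surveys up to round $j$ are accurate. Then:*

1. *every proxy of round $j$ differs from its feature by at most $3\rho_j+9\beta$ at every state;*
2. *every feature $F$ of level at most $j$ satisfies $\operatorname{osc}_j(F)\le8w_{j+1}$.*

*Proof.* By accuracy, every proxy has oscillation at most $\rho_j+2\beta$ on $P_j$.

For Item 1, only (3) needs an argument. Put $h=f-\varphi-\gamma1_{X^+}$. On a block $Y$ of $P_j$ we have $h=f-\hat f(x_Y)$. Since $f$ is also a proxy of round $j$, we get $|h|\le\operatorname{osc}_j(f)+\beta\le\rho_j+3\beta$. The proxy differs from its feature by $\chi(w_j/\gamma)\Delta_ah$, and $w_j/\gamma\le3$.

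For Item 2, Item 1 gives
$$\operatorname{osc}_j(F)\le7\rho_j+20\beta\le8\max\{\rho_j,\eta\}.$$
We also have $\operatorname{osc}_j(F)\le8w_j$. For level $j$ this holds because $0\le F\le w_j$, and for lower levels it holds by induction on $j$. ∎

Let $B_j=10^{6|P_j|}$, and let $r_j$ be the number of exact rounds among $0,\dots,j$, with $r_{-1}=0$.

**Lemma 4.4.** *Suppose the surveys before round $j$ are accurate. Then the algorithm can construct:*

1. *a classifier for $P_j$ with $r_{j-1}+1$ registers and cost at most $B_j/w_j^2$;*
2. *for every proxy of round $j$, an estimator with $r_j$ registers, cost at most $5$, and second moment at most $16B_j$.*

*Proof.* We use induction on $j$.

*Classifiers.* A look classifies $P_0$. For $j\ge1$, let $f$, $X$ and $k$ be the data of the preceding split. Run the classifier for $P_{j-1}$ three times and take the majority. This errs with probability at most $3/256<1/32$. If the answer is $X$, average
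$$m=\lceil2^{13}\,9^kB_{j-1}/w_j^2\rceil$$
runs of the estimator for $f$, each on a fresh copy of $s$, and compare the result with the thresholds. By Lemma 4.2 and Chebyshev's inequality, this errs on $s\in X$ with probability at most $1/32$. The procedure uses $r_{j-1}+1$ registers. Its cost is at most
$$3B_{j-1}/w_{j-1}^2+5m\le10^5\,9^kB_{j-1}/w_j^2\le B_j/w_j^2.$$

*Features.* By Lemma A.1, a $P_l$-measurable function bounded in absolute value by $bw_l$ has an estimator with cost at most $3$ and second moment at most $16b^2B_l$ **[Fact I]**. An estimator for $g$ gives one for $\Delta_ag$: return $0$ if $a$ is unavailable, and otherwise step and estimate $g$. This adds one step and no register, and it preserves the bound on the second moment.

Features of level $l$ therefore have estimators with cost at most $4$ and second moment at most $16B_l$. If round $j$ is exact, all of them use at most $r_{j-1}+1=r_j$ registers. If it is linear, then round $j-1$ was exact. In that case all classifiers and features of levels below $j$ use at most $r_{j-1}=r_j$ registers.

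*The proxies (3).* Let $f$ have level $l_0\le j-1$. For $0\le l<j$, let $\varphi_l(s)$ be the minimum of $\varphi$ over the $P_l$-block of $s$. Put $\psi_l=\varphi_l-\varphi_{l-1}$, where $\varphi_{-1}=0$. Then $\psi_l$ is $P_l$-measurable and $\varphi=\sum_{l<j}\psi_l$.

We claim that $|\psi_l|\le9w_l$. For $l=0$, this follows from $|\varphi|\le1+\beta$. For $l\ge1$, we have
$$|\psi_l|\le\operatorname{osc}_{l-1}(\varphi)\le\operatorname{osc}_{l-1}(f)+2\beta.$$
If $l\le l_0$, then $\operatorname{osc}_{l-1}(f)\le w_{l_0}\le w_l$. If $l>l_0$, then $\operatorname{osc}_{l-1}(f)\le8w_l$ by Lemma 4.3. Since $2\beta\le w_l$, the claim follows.

With $\lambda=\chi w_j/\gamma\in[-3,3]$, the proxy is $\Delta_a$ applied to
$$w_ju+\lambda f-\sum_{l<j}\lambda\psi_l.$$
We have no spare register for estimating all terms, so we estimate one at random. Select each of the first two with probability $1/4$, and the term with $\psi_l$ with probability $2^{l-j-1}$. Return the estimate of the selected term divided by its probability, or $0$ if none is selected. This is unbiased. By Fact I, its second moment is at most
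$$4\cdot16B_{j-1}+4\cdot9\cdot16B_{j-1}+\sum_{l<j}2^{j+1-l}\cdot16\cdot27^2B_l\le10^5B_{j-1}\le B_j.$$
Including the outer step, the cost is at most $5$, and only $r_j$ registers are used. ∎

**Lemma 4.5.** *Algorithm 1 uses at most $\lfloor n/2\rfloor+1$ registers.*

*Proof.* The survey of round $j$ holds one sampled state, classifies it, and runs estimators on copies of it. This takes at most $r_j+1$ registers.

By induction, $P_j$ has at least $2r_j$ names, and at least $2r_j+1$ if round $j$ is linear. Indeed, $P_0$ has at least two names. A linear round adds a name without changing $r_j$. An exact round either follows a linear round or adds at least two names. Since there are never more than $n$ names, $r_j\le\lfloor n/2\rfloor$. ∎

**Lemma 4.6.** *With a budget of $q^{-O(n)}\varepsilon^{-2}$ steps per survey, Assumption 4.1 fails with probability at most $3/100$.*

*Proof.* There are at most $n$ surveys. Consider one, given that the earlier ones are accurate. A sample equals any given state with probability at least $q^n/n$. Some state is therefore missed with probability at most $1/(100n)$.

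The survey records at most $R=(N+1)(1+n2^n/q)$ quantities. Let $\alpha=1/(100nR)$. A majority over $O(\log(1/\alpha))$ runs of the classifier finds a name with error probability at most $\alpha$, and each run costs at most $10^{6n}/\eta^2$. By Chebyshev's inequality, the mean of $\lceil16\cdot10^{6n}/(\alpha\beta^2)\rceil$ runs of an estimator is off by more than $\beta$ with probability at most $\alpha$. So some quantity is wrong with probability at most $1/(100n)$.

Since $q\le1/2$, these counts bound the expected number of steps by an explicit $E=q^{-O(n)}\varepsilon^{-2}$. We set the budget to $100nE$. By Markov's inequality, it is exceeded with probability at most $1/(100n)$. A union bound finishes the proof. ∎

**Lemma 4.7.** *Under Assumption 4.1, Algorithm 1 returns a number within $\varepsilon/4$ of $\mathcal V(\hat s)$.*

*Proof.* If there is only one observation, then either all states or no states are targets, and the answer is exact. Otherwise, by Lemma 4.2, the algorithm reaches Step 3.

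Let $s_Y$ be the state behind the record $x_Y$. By Lemma 4.3(1),
$$|F_{l,a,U}(s_Y)-\hat f_{l,a,U}(x_Y)|\le3\eta+10\beta\le4\eta.$$
So the projection of $\Delta(s_Y,a)$ onto $P_J$ is a valid choice of $\widehat\Delta(Y,a)$, and Step 3 can be carried out.

For any valid choice, form the disjoint union of $\mathcal M$ and $\widehat{\mathcal M}$. Extend each $P_l$ by placing the state $Y$ in the block of $s_Y$. Every feature then differs by at most $8\eta$ between $Y$ and $s_Y$. By Lemma 4.3(2), features of level at most $j$ have oscillation at most $8w_{j+1}+16\eta\le24w_{j+1}$ on the extended $P_j$.

Lemma A.2 now gives $\operatorname{osc}_J(\mathcal V)\le K^{5n}\eta=\varepsilon/4$ on the union. The state whose value is returned shares a block with $\hat s$. ∎

**Theorem 4.8.** *For all $(n,q,\varepsilon,\delta)$ there is a PAC learner that uses at most $\lfloor n/2\rfloor+1$ registers and at most $q^{-O(n)}\varepsilon^{-2}\log(1/\delta)$ steps. The implied constant is absolute.*

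*Proof.* Run Algorithm 1 independently $O(\log(1/\delta))$ times, and let $v$ be the median result. By Lemmas 4.6 and 4.7 and Hoeffding's inequality, $|v-\mathcal V(\hat s)|\le\varepsilon/4$ with probability at least $1-\delta$. Return $v\pm\varepsilon/4$. The resource bounds follow from Lemmas 4.5 and 4.6. ∎

### 4.4 More Registers Do Not Remove the Exponential

A learner with visible states could save every lucky step and continue from there. With hidden states, it cannot tell which steps were lucky.

**Theorem 4.9.** *Let $n\ge4$, $q,\varepsilon\le1/4$ and $\delta\le1/8$. If a PAC learner with any number of registers always takes at most $t$ steps, then*
$$t\ge\tfrac14\,q^{-(n-3)}\varepsilon^{-2}\ln\tfrac1{4\delta}.$$

*Proof.* Put $m=n-3$ and consider the following MDP with one action per state. From $\hat s$ it moves to $c_0$ with probability $p$, and to an absorbing sink otherwise. For $i<m$, state $c_i$ moves to $c_{i+1}$ with probability $q$ and to $c_0$ otherwise. The target $c_m$ is absorbing. The value is $p$, so a PAC learner distinguishes $p=\frac12+\varepsilon$ from $p=\frac12$ with error at most $\delta$.

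We represent an execution by a forest. A step from $\hat s$ creates a root carrying a coin of bias $p$. Every other step creates a child of the node being stepped, carrying an independent bit of bias $q$. A node is a *hit* if the path to it ends with $m$ bits equal to $1$. A node is observed as a target exactly when its root coin is $1$ and the path to it contains a hit.

At the first hit in a tree, we additionally reveal that tree's coin and all its present and future bits. This information determines all observations. Given the past, only newly revealed coins have a distribution that depends on $p$. By the chain rule, each contributes at most $\mathrm{kl}(\frac12+\varepsilon,\frac12)\le4\varepsilon^2$ to the Kullback–Leibler divergence between the two transcript distributions.

Given the past, the bits of an unrevealed tree are independent bits conditioned on the decreasing event that no hit has occurred. That a new node is a hit is an increasing event of probability at most $q^m$. By Harris's inequality [Har60], an increasing and a decreasing event of independent bits are non-positively correlated. So each step reveals a coin with conditional probability at most $q^m$, and the divergence is at most $4\varepsilon^2q^mt$.

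The Bretagnolle–Huber inequality [BH79] states that $\mathbb P(A)+\mathbb Q(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ for every event $A$. Hence $2\delta\ge\frac12\exp(-4\varepsilon^2q^mt)$, which is the claim. ∎

## 5 Conclusion and Future Work

PAC verification of unbounded reachability does not require visible states. It does require $\lfloor n/2\rfloor$ simultaneous copies of the simulator, and with one more copy its step complexity is $q^{-\Theta(n)}\varepsilon^{-2}\log(1/\delta)$. These are results about what is possible, and the constants of Algorithm 1 are not meant for practical use.

Three gaps remain. We have not determined the number of steps with exactly $\lfloor n/2\rfloor$ registers. The constants in the exponents of Theorems 4.8 and 4.9 differ. Finally, Lemma 3.3 lets $q$ and $\varepsilon$ shrink with $n$. For fixed $q\le1/8$ and $\varepsilon\le3/4$, our results place the number of registers only between about $n/4$ and $n/2$.

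## A Auxiliary Statements

### From Classifiers to Estimators

The first lemma applies random truncation [McL11, RG15] to repeated voting.

**Lemma A.1.** *Let $P$ have a classifier of cost at most $c$, where $c\ge1$. Let $u$ be a $P$-measurable function, given by its values on the block names, with $|u|\le b$. Then $u$ has an estimator with the same number of registers, cost at most $3$, and second moment at most $16b^2c$.*

*Proof.* By scaling, assume $b=1$. Run the classifier repeatedly on $s$, and let $A_m$ be the median of the values of $u$ on the first $2m+1$ answers. If $A_m\ne u(s)$, then at least $m+1$ answers are wrong. Therefore
$$\Pr[A_m\ne u(s)]\le\binom{2m+1}{m+1}16^{-(m+1)}\le4^{-m}/16.$$
Draw an independent integer $\Gamma\ge0$ with $\Pr[\Gamma\ge m]=2^{-m}$, and put
$$Z=A_0+\sum_{m\ge1}2^m\,1_{\{\Gamma\ge m\}}(A_m-A_{m-1}).$$
The $m$-th summand has second moment at most $2^m\cdot4\cdot5\cdot4^{-m}/16=\frac542^{-m}$. The series thus converges in $L^2$, and
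$$\|Z\|_2\le1+\sqrt{5/4}\,\sum_{m\ge1}2^{-m/2}<4.$$
Its expectation telescopes to $\lim_m\mathbb E[A_m]=u(s)$. Computing $Z$ takes $2\Gamma+1$ runs, which is $3$ in expectation.

The estimator computes and returns $cZ$ with probability $1/c$, and otherwise returns $0$ at once. ∎

### From Nested Partitions to Error Bounds

The second lemma shows that the less precisely measured partitions also matter less for the value. A direct use of the expected time to absorption would lose a factor $q^{-n}$ for each partition. We instead lose only a power of $1/q$ for each new block. The lemma does not require all states to be reachable.

**Lemma A.2.** *Consider a finite MDP whose positive transition probabilities are at least $q$, and let $K=48/q$. Let $P_0,\dots,P_J$ be partitions, each strictly finer than the one before, such that $P_0$ refines the observation partition and $|P_J|\le n$. Let $1=w_0\ge\dots\ge w_{J+1}>0$. Suppose that*
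$$\operatorname{osc}_{P_j}(w_l\Delta_a1_U)\le24\,w_{j+1}$$
*for all $l\le j\le J$, all actions $a$, and all unions $U$ of blocks of $P_l$. Then $\operatorname{osc}_{P_J}(\mathcal V)\le K^{5n}w_{J+1}$.*

*Proof.* *Selecting partitions.* Let $j_1<\dots<j_L$ be the indices $j\le J$ with $w_{j+1}\le w_j/K$. If there are none, then $w_{J+1}\ge K^{-n}$ and the claim is trivial. Otherwise put $Q_i=P_{j_i}$ and $\omega_i=w_{j_i+1}$, with $j_0=-1$ and $\omega_0=1$. Define
$$b_1=|Q_1|,\qquad b_i=|Q_i|-|Q_{i-1}|\quad(2\le i\le L),\qquad b_{L+1}=n.$$
Then $b_i\ge j_i-j_{i-1}$ for $i\le L$, and $b_1+\dots+b_L\le n$. At unselected indices the weight drops by a factor less than $K$. Hence
$$w_{j_i}\ge K^{1-b_i}\omega_{i-1}\qquad\text{and}\qquad\omega_L\le K^nw_{J+1}.$$

For $1\le l\le i\le L$, let $\tau_{i,l}$ be the maximum of $\operatorname{osc}_{Q_i}(\Delta_a1_U)$ over actions $a$ and unions $U$ of $Q_l$-blocks. The hypothesis gives $\tau_{i,l}\le24\,\omega_i/w_{j_l}$, and so **[Fact I]**
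$$\tau_{i,i}\le q/2,\qquad\tau_{i,l}\le K^{b_l}\,\omega_i/\omega_{l-1}.$$

Let $g_i=\operatorname{osc}_{Q_i}(\mathcal V)$, with $g_0=1$ and $g_{L+1}=0$. Put $d_i=g_i-g_{i+1}\ge0$. The main step is to prove, for $1\le i\le L$, that
$$d_i\le K^{b_{i+1}}e_i,\qquad\text{where }e_i=\sum_{l=1}^i\tau_{i,l}\,d_{l-1}. \tag{4}$$

*Ordering the states.* Fix an optimal memoryless deterministic strategy $\sigma$. Let $\operatorname{dist}(s)$ be the length of a shortest path from $s$ to $T$ under $\sigma$; it is finite if $\mathcal V(s)>0$. Compare states lexicographically by $(\mathcal V(s),-\operatorname{dist}(s))$.

Every state $s\notin T$ of positive value has a strictly larger successor under $\sigma$ **[Fact II]**. Indeed, $\mathcal V(s)$ is an average of the values of these successors. Either one of them has a larger value, or all have the same value and one is closer to $T$.

*Moving between blocks.* Fix $i$. For $X\in Q_i$, let $D(X)=\max_X\mathcal V-\min_X\mathcal V$ and $h(X)=g_i-D(X)\ge0$. Let $s_X$ be a largest state of $X$ in the above order, and let $t_X$ be a state of least value in $X$.

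Suppose $D(X)>0$. Then $X$ contains no target and $\mathcal V(s_X)>0$. Let $Y$ be the $Q_i$-block of the successor of $s_X$ given by Fact II. Then $s_Y$ is strictly larger than $s_X$.

The action $a=\sigma(s_X)$ is also available in $t_X$. With $\mu=\Delta(s_X,a)$ and $\nu=\Delta(t_X,a)$, we have
$$D(X)\le\mu\langle\mathcal V\rangle-\nu\langle\mathcal V\rangle.$$
Couple $s'\sim\mu$ and $t'\sim\nu$ by matching as much mass as possible inside the blocks of $Q_i$, then as much of the rest as possible inside the blocks of $Q_{i-1}$, and so on. Match what remains after $Q_1$ arbitrarily. For every block $Z$ of every $Q_l$ with $l\le i$, both states then lie in $Z$ with probability $\min\{\mu(Z),\nu(Z)\}$.

Consequently, $Q_l$ separates $s'$ and $t'$ with probability at most $\tau_{i,l}$. Moreover, both lie in $Y$ with probability at least $q/2$, since $\mu(Y)\ge q$ and $\tau_{i,i}\le q/2$. For every outcome,
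$$\mathcal V(s')-\mathcal V(t')\le g_i-h(Y)\,1_{\{s',t'\in Y\}}+\sum_{l=1}^id_{l-1}\,1_{\{Q_l\text{ separates }s',t'\}}.$$
This is clear if the two states share a block of $Q_i$. If $Q_l$ is the first partition to separate them, the right-hand side equals $g_{l-1}$, which is a valid bound. Taking expectations gives $g_i-h(X)\le g_i-\frac q2h(Y)+e_i$, that is,
$$h(Y)\le\tfrac2q\bigl(h(X)+e_i\bigr). \tag{5}$$

*Proof of (4).* Assume $d_i>0$. Start from a block $X_0$ with $h(X_0)=0$, and follow the map $X\mapsto Y$ as long as $D(X)>g_{i+1}$. No block repeats, because $s_X$ increases strictly. For $i<L$, every block with $D(X)>g_{i+1}$ is split in $Q_{i+1}$, so there are at most $b_{i+1}$ such blocks. For $i=L$, there are at most $n=b_{L+1}$ blocks altogether.

After $m\le b_{i+1}$ moves we therefore reach a block with $h(X_m)\ge d_i$. By (5),
$$d_i\le e_i\sum_{k=1}^m(2/q)^k\le(4/q)^me_i\le K^{b_{i+1}}e_i.$$

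*Solving the recurrence.* Put $A_i=\sum_{l=1}^iK^{b_l}d_{l-1}/\omega_{l-1}$. By (4) and Fact I, $d_i/\omega_i\le K^{b_{i+1}}A_i$. We have $A_1\le K^{b_1}$ and, for $i<L$,
$$A_{i+1}\le(1+K^{2b_{i+1}})A_i\le K^{3b_{i+1}}A_i.$$
Hence $A_L\le K^{3n}$. Since $P_J$ refines $Q_L$, we conclude that
$$\operatorname{osc}_{P_J}(\mathcal V)\le g_L=d_L\le K^{4n}\omega_L\le K^{5n}w_{J+1}.\qquad∎$$
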